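# Racing Plans: Strategically Knowing How for Knowledge-Sharing Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We axiomatize multi-step knowing how for coalitions that act concurrently in a possibly non-deterministic environment and pool their members' knowledge. The cooperation axiom of one-step coalition logics fails here, and we show that a *race* scheme takes its place. Added to known axioms, this scheme is sound and weakly complete when agents have perfect recall and plans must terminate along actual runs. One further scheme gives weak completeness for the semantics of Fervari, Herzig, Li and Wang, in which plans must terminate along sequences of knowledge states. That second logic is unchanged by assuming perfect recall or finite models. With at least two agents, the two logics differ, both are EXPTIME-complete, neither is compact, and neither can be axiomatized by finitely many substitution-closed axioms and rules.

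## 1 Introduction

An agent who knows how to reach a goal has a particular plan and knows that it works. Fervari, Herzig, Li and Wang [2017] formalized this with an operator $\mathcal{K}h$, read as "there is a uniform strategy that is known to terminate in the goal". Their logic $\mathbb{SKH}$ is finitely axiomatized and strongly complete. They observe that its language captures little of the termination requirement, and they leave open the effects of perfect recall and of having several agents.

These issues are connected, because an agent's plan can be timed against the plans of others.

**Example 1.1.** A doctor knows how to get a patient ready for a scan ($p$), and a technician knows how to get the scanner ready ($q$). Each plan takes several steps and works whatever the other person does, but neither result lasts. The two need not know how to achieve $p\land q$, since their plans may finish at different times. They do know how to achieve something else. By running both plans until one finishes, they can reach one goal while the other is still achievable. Moreover, if the technician starts a new job whenever he finishes one, he cannot finish first every time, because the doctor's plan terminates.

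What are all the laws of this kind? Coalition logic [Pauly, 2002] and the know-how logics of Naumov and Tao [2018a; 2018b] have concurrent actions but one-step plans. Their central law is the cooperation axiom
$$\mathcal{K}h_Gp\land\mathcal{K}h_Hq\to\mathcal{K}h_{G\cup H}(p\land q)\qquad(G\cap H=\emptyset),$$
which the example refutes. The multi-agent logics of Li and Wang [2021] and Li [2023] have multi-step plans, but each agent acts alone.

The closest work is that of Liu and Wang [2025], whose language we use. They give a finite, strongly complete system for multi-step plans of knowledge-sharing groups, and they point out that cooperation fails. In their models the actions of two groups need not be jointly executable, so the laws in Example 1.1 do not arise.

Concurrent multi-step ability is also the subject of ATL [Alur et al., 2002]. Goranko and van Drimmelen [2006] axiomatize it under perfect information. Guelev, Dima and Enea [2011] axiomatize a fragment with perfect recall and knowledge-sharing coalitions, and that fragment is decidable (see also [Guelev, 2013]). These systems unfold a plan with a next-time operator, which the language of knowing how does not have.

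We answer the question in the language of knowing how itself, for two readings of termination:

- In the *class semantics* of Fervari et al., a plan must admit no infinite sequence of knowledge states.
- In the *run semantics*, as in ATL, agents have perfect recall and a plan must admit no infinite sequence of actual states.

Throughout, there are finitely many agents, outcomes may be non-deterministic, and a coalition pools its knowledge for the whole of its plan. Our results are:

- A scheme RACE, added to the axioms of Liu and Wang, is sound and weakly complete for the run semantics.
- Adding a second scheme STALL gives the logic of the class semantics, with or without perfect recall. This is also the logic of the run semantics over finite games.
- With at least two agents, the two logics differ and both are EXPTIME-complete. This is already the complexity of their purely epistemic fragment. By comparison, multi-agent temporal logics of knowledge with perfect recall are non-elementary [Halpern and Vardi, 1989].
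- With at least two agents, neither logic is compact, and neither is axiomatizable by axioms and rules in a bounded number of variables. So infinite schemes and merely weak completeness are unavoidable.

Section 2 gives the two semantics. Section 3 presents the proof systems and their soundness. Section 4 proves completeness and determines the complexity. Section 5 proves the negative results.

## 2 Language and Semantics

Fix a countable set of propositional variables and a finite non-empty set $Ag$ of agents. A *coalition* is a non-empty subset of $Ag$.

**Definition 2.1 (Language).** Formulas are given by
$$\varphi::=\bot\mid p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\mathcal K_\emptyset\varphi\mid\mathcal K_G\varphi\mid\mathcal{K}h_G\varphi,$$
where $G$ is a coalition. We write $\hat{\mathcal K}_G$ for $\neg\mathcal K_G\neg$.

**Definition 2.2 (Models).** A model $\mathcal M$ consists of:

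- a non-empty set $W$ of states, with a valuation;
- an equivalence relation $\sim_i$ on $W$ for each agent $i$;
- non-empty sets $A_i(s)$ of available actions, with $A_i(s)=A_i(t)$ whenever $s\sim_i t$;
- for each state $s$ and each *profile* $\alpha\in\prod_{i\in Ag}A_i(s)$, a non-empty set of successors $t$, written $s\xrightarrow{\alpha}t$.

The model is *finite* if $W$ and all action sets are finite.

Let $\sim_G$ be $\bigcap_{i\in G}\sim_i$, with classes $[s]_G$. Thus $\mathcal K_G$ will be distributed knowledge. We take $\sim_\emptyset$ to be $W\times W$, so $\mathcal K_\emptyset$ will be the universal modality. A *$G$-action* at $s$ is an element $a$ of $\prod_{i\in G}A_i(s)$. We write $s\xrightarrow{a}t$ if $s\xrightarrow{\alpha}t$ for some profile $\alpha$ extending $a$.

**Definition 2.3 (Unfoldings).** For non-empty $I\subseteq W$, the *unfolding* $\mathcal M^I$ is the model whose states are the histories $s_0\alpha_1s_1\cdots\alpha_ms_m$ with $s_0\in I$ and $s_{k-1}\xrightarrow{\alpha_k}s_k$. A history takes its valuation and available actions from its last state, and transitions extend it by one step. Two histories are $\sim_i$-related if they have the same length, their corresponding states are $\sim_i$-related, and agent $i$ performs the same actions in both.

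Unfoldings are our models of perfect recall.

**Definition 2.4 (Strategies).** A *$G$-strategy* is a partial function $\sigma$ assigning to states available $G$-actions, whose domain and values are invariant under $\sim_G$. A finite or infinite sequence $s_0s_1\cdots$ is

- a *run* of $\sigma$ if $s_k\xrightarrow{\sigma(s_k)}s_{k+1}$ at every step;
- an *execution* of $\sigma$ if at every step there are $s,t$ with $s_k\sim_Gs\xrightarrow{\sigma(s_k)}t\sim_Gs_{k+1}$.

It is *complete* if it is infinite or $\sigma$ is undefined at its last state.

Every run is an execution, and every run extends to a complete one.

**Definition 2.5 (Semantics).** The *class semantics* $\vDash_{\mathsf C}$ applies to all models, and in it *path* means execution. The *run semantics* $\vDash_{\mathsf R}$ applies to unfoldings, and in it *path* means run. In both, the Boolean clauses are standard, and:

- $s\vDash\mathcal K_G\varphi$ iff $\varphi$ holds throughout $[s]_G$ (also for $G=\emptyset$);
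- $s\vDash\mathcal{K}h_G\varphi$ iff some $G$-strategy $\sigma$ *witnesses* $\varphi$ at $s$, meaning that every complete path of $\sigma$ starting in $[s]_G$ is finite and ends in a state satisfying $\varphi$.

For one agent, $\vDash_{\mathsf C}$ is the semantics of Fervari et al. Their models become ours if we add a looping action and, in each class, discard the actions not executable throughout it. This changes no truth value.

**Proposition 2.6.** *In either semantics, the set $Z$ of states on paths of a $G$-strategy $\sigma$ starting in $[s]_G$ is closed under $\sim_G$. If $\sigma$ witnesses $\varphi$ at $s$, it does so at every $t\in Z$, and $t\vDash\mathcal K_G\varphi$ whenever $t\in Z$ and $\sigma(t)$ is undefined.*

*Proof.* For executions, closure is immediate. For runs in an unfolding, use induction on the length of the run. Suppose the run ends with a step from $\eta$ to $\eta\alpha t$. Any history $\sim_G$-related to $\eta\alpha t$ has the form $\eta'\alpha't'$, where $\eta'\sim_G\eta$ and $\alpha'$ agrees with $\alpha$ on $G$. By induction $\eta'\in Z$, and $\alpha'$ extends $\sigma(\eta')$, so $\eta'\alpha't'\in Z$.

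By closure, every complete path starting in $[t]_G$, for $t\in Z$, is a final segment of one starting in $[s]_G$. Both remaining claims follow. ∎

**Proposition 2.7.** *The two semantics agree on unfoldings of finite models.*

*Proof.* We show that the same strategies are witnesses. Since runs are executions, one direction is clear. Let $\sigma$ be a witness at $\eta$ in the run semantics. By Proposition 2.6, executions from $[\eta]_G$ stay in $Z$, so the finite complete ones end in the goal.

Suppose $\eta_0\eta_1\cdots$ is an infinite execution. Each class $[\eta_k]_G$ is finite. As in the previous proof, each member of $[\eta_{k+1}]_G$ extends a member of $[\eta_k]_G$ by a $\sigma$-step. König's lemma gives an infinite run, a contradiction. ∎

## 3 Axiomatization

### 3.1 The proof systems

The base system is that of Liu and Wang [2025], without their redundant operator $\mathcal{K}h_\emptyset$.

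| Name | Axiom or rule |
|---|---|
| TAUT | propositional tautologies |
| S5 | the S5 axioms for each $\mathcal K_G$, including $\mathcal K_\emptyset$ |
| AxKMono | $\mathcal K_G\varphi\to\mathcal K_H\varphi$ for $G\subseteq H$ |
| AxKhMono | $\mathcal{K}h_G\varphi\to\mathcal{K}h_H\varphi$ for $G\subseteq H$ |
| AxKtoKh | $\mathcal K_G\varphi\to\mathcal{K}h_G\varphi$ |
| AxKhtoKhK | $\mathcal{K}h_G\varphi\to\mathcal{K}h_G\mathcal K_G\varphi$ |
| AxKhtoKKh | $\mathcal{K}h_G\varphi\to\mathcal K_G\mathcal{K}h_G\varphi$ |
| AxKhKh | $\mathcal{K}h_G\mathcal{K}h_G\varphi\to\mathcal{K}h_G\varphi$ |
| AxKhbot | $\neg\mathcal{K}h_G\bot$ |
| AxGlobal | $\mathcal K_\emptyset(\varphi\to\psi)\to(\mathcal{K}h_G\varphi\to\mathcal{K}h_G\psi)$ |
| Rules | modus ponens, and necessitation for each $\mathcal K_G$ |

A *task* is a pair $e=(G_e,\varphi_e)$ of a coalition and a formula. Put
$$\mathsf{how}_e=\mathcal{K}h_{G_e}\varphi_e,\qquad \mathsf{done}_e=\mathcal K_{G_e}\varphi_e .$$
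A *race* is a finite, possibly empty, set $S$ of tasks with pairwise disjoint coalitions. Let $G_S$ be the union of these coalitions, and put
$$\mathsf{on}(S)=\bigwedge_{e\in S}\mathsf{how}_e,\qquad \mathsf{open}(S)=\bigwedge_{e\in S}(\mathsf{how}_e\land\neg\mathsf{done}_e).$$
So a race is on when all its goals are achievable, and open when in addition none has been achieved.

For races $S_1,\dots,S_m$ **with a common task**, and a coalition $H$ including every $G_{S_k}$, we have the axiom
$$\bigvee_k\mathsf{on}(S_k)\ \to\ \mathcal{K}h_H\Big(\bigvee_k\mathsf{on}(S_k)\land\neg\bigvee_k\mathsf{open}(S_k)\Big).\tag{RACE}$$
It says that $H$ may keep running any of these races that is open, and that this must end because the common task does. For $m=1$ and two tasks we obtain the replacement for cooperation:
$$\mathcal{K}h_Gp\land\mathcal{K}h_Hq\to\mathcal{K}h_{G\cup H}\big(\mathcal{K}h_Gp\land\mathcal{K}h_Hq\land(\mathcal K_Gp\lor\mathcal K_Hq)\big)\qquad(G\cap H=\emptyset).$$

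A *guarded race* is a pair $D=(S,g)$ of a race and a task, its *guard*, with $G_S\subseteq G_g$. It *contains* $e$ if $e\in S$. Put
$$\mathsf{on}(D)=\mathsf{on}(S)\land\neg\mathsf{how}_g,\qquad\mathsf{open}(D)=\mathsf{open}(S)\land\neg\mathsf{how}_g .$$
The guard records an inability that the racers cannot be sure to overcome. For guarded races $D_1,\dots,D_m$ **containing a common task** $e$, we have the axiom
$$\mathcal K_\emptyset\Big(\bigvee_k\mathsf{on}(D_k)\to\hat{\mathcal K}_{G_e}\bigvee_k\mathsf{open}(D_k)\Big)\ \to\ \neg\bigvee_k\mathsf{on}(D_k).\tag{STALL}$$
It says that $G_e$ cannot forever consider it possible that one of these races is still open.

The system $\mathbb{SKH}_{\mathsf R}$ is the base system plus RACE. The system $\mathbb{SKH}_{\mathsf C}$ is $\mathbb{SKH}_{\mathsf R}$ plus STALL.

**Proposition 3.1.** *Let $G\subseteq H$, and let $\chi$ be $\mathcal K_G\varphi$, $\mathcal{K}h_G\varphi$, or the negation of either. The base system proves $\chi\to\mathcal K_H\chi$.*

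*Proof.* By AxKhtoKKh and S5, $\mathcal{K}h_G\varphi$ is equivalent to $\mathcal K_G\mathcal{K}h_G\varphi$. So S5 gives $\chi\to\mathcal K_G\chi$ in all four cases. Apply AxKMono. ∎

### 3.2 Validity of RACE and STALL

We first merge all witnesses for a task into one strategy. The idea of doing this by a well-ordering comes from the proof of AxKhKh in [Fervari et al., 2017].

**Proposition 3.2.** *In either semantics, every task $e$ has a $G_e$-strategy $\sigma_e$ such that:*

1. *$\sigma_e$ is defined exactly where $\mathsf{how}_e\land\neg\mathsf{done}_e$ holds;*
2. *every step of a path of $\sigma_e$ leads to a state satisfying $\mathsf{how}_e$;*
3. *$\sigma_e$ has no infinite path.*

*Proof.* Well-order the $G_e$-strategies. For $s\vDash\mathsf{how}_e$, let $w_s$ be the least witness of $\varphi_e$ at $s$. It depends only on $[s]_{G_e}$. If $s\nvDash\mathsf{done}_e$, then $w_s(s)$ is defined, and we put $\sigma_e(s)=w_s(s)$.

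If $t$ follows $s$ on a path of $\sigma_e$, then $w_s$ is a witness at $t$ by Proposition 2.6. Hence $t\vDash\mathsf{how}_e$ and $w_t\le w_s$. Along an infinite path, $w$ would eventually be constant, and that witness would have an infinite path. ∎

**Proposition 3.3.** *AxKhKh and RACE are valid in both semantics.*

*Proof.* Let $e=(G,\varphi)$, and let $\sigma$ witness $\mathsf{how}_e$ at $s$. Let $\tau$ be $\sigma_e$ where $\mathsf{how}_e$ holds, and $\sigma$ elsewhere. A complete path of $\tau$ from $[s]_G$ must reach $\mathsf{how}_e$, since otherwise it is a complete path of $\sigma$ avoiding $\mathsf{how}_e$. From there it follows $\sigma_e$, so it is finite and ends in $\mathsf{done}_e$. This proves AxKhKh.

For RACE, let $e$ be the common task. The formulas $\mathsf{on}(S_k)$ and $\mathsf{open}(S_k)$ are invariant under $\sim_H$. Define an $H$-strategy $\tau$ on the classes where some $S_k$ is open. Take the least such $k$, let $G_f$ follow $\sigma_f$ for each $f\in S_k$, and give the other members of $H$ any available actions.

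Such a step is a step of a path of $\sigma_f$ for each $f\in S_k$, so it leads to $\mathsf{on}(S_k)$. In particular, every path of $\tau$ is a path of $\sigma_e$, and is finite. A complete path starting in $\bigvee_k\mathsf{on}(S_k)$ therefore ends where some race is on and none is open. ∎

**Proposition 3.4.** *STALL is valid in the class semantics.*

*Proof.* Assume the antecedent, and let some $D_k$ be on at $s$. Then there is $s'\sim_{G_e}s$ at which some $D_l=(S,g)$ is open. Put $H=G_g$. Let $a$ be an $H$-action at $s'$ extending $\sigma_f(s')$ for all $f\in S$.

There are $s''\sim_Hs'$ and $t$ with $s''\xrightarrow{a}t$ and $t\nvDash\mathsf{how}_g$. Otherwise the strategy that plays $a$ on $[s']_H$ and is undefined elsewhere would reach $\mathsf{how}_g$ in one step and stop. Then AxKhKh would give $s'\vDash\mathsf{how}_g$.

By Proposition 3.2, $D_l$ is on at $t$. Also $s\sim_{G_e}s''$, so the step from $s$ to $t$ is an execution step of $\sigma_e$. Repeating the argument from $t$ gives an infinite execution of $\sigma_e$, a contradiction. ∎

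AxKhMono and AxKhtoKhK follow from RACE with the single race $\{e\}$. The other base axioms and the rules are immediate. Hence:

**Theorem 3.5 (Soundness).** *$\mathbb{SKH}_{\mathsf R}$ is sound for the run semantics, and $\mathbb{SKH}_{\mathsf C}$ is sound for the class semantics.*

To separate the two, we adapt the tree-chopping example discussed by Sardina et al. [2006].

**Proposition 3.6.** *With at least two agents, STALL is not valid in the run semantics.*

*Proof.* Agent 2 fells a tree that needs an unknown number of strokes, and agent 1 waits for the timber. Let $W=\mathbb N\cup\{*\}$, with one action per agent and transitions $n+1\to n$, $0\to *$ and $*\to *$. Let $q$ hold only at $0$ and $p$ only at $*$. Agent 1 observes only $p$, and the other agents observe only $p$ and $q$. Unfold from $I=\mathbb N$.

Let $e=(\{1\},p)$ and $f=(\{2\},q)$, and let $D$ be the race $\{e,f\}$ with guard $(Ag,\bot)$. Then $D$ is on exactly at the histories ending in $\mathbb N$, and open at those ending in a positive number. Agent 1 cannot distinguish histories of equal length that end in $\mathbb N$. So $\mathcal K_\emptyset(\mathsf{on}(D)\to\hat{\mathcal K}_{\{1\}}\mathsf{open}(D))$ holds, while $D$ is on at every initial state. ∎

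## 4 Completeness and Decidability

We treat the two systems together, as cases $\mathsf R$ and $\mathsf C$. As in [Fervari et al., 2017], goals serve as actions. Here, however, an action cannot always deliver its goal in one step, because a concurrent plan may have to finish first. We use the new axioms to rank the states for each task separately, and then combine these rankings by staggered deadlines.

Fix a formula $\varphi_0$, and let $g_0=(Ag,\bot)$. Let $\Phi$ be the least subformula-closed set that contains $\varphi_0$ and $\mathsf{how}_{g_0}$, and contains $\mathsf{done}_e$ whenever it contains $\mathsf{how}_e$. Let $E=\{e\mid\mathsf{how}_e\in\Phi\}$. Both sets have $O(|\varphi_0|)$ elements. In this section all tasks are taken from $E$.

**Definition 4.1 (Types).** A *type* is a set $\Delta\subseteq\Phi$ that respects the Boolean connectives and satisfies:

- $\mathcal K_G\varphi\in\Delta$ implies $\varphi\in\Delta$;
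- $\mathsf{done}_e\in\Delta$ implies $\mathsf{how}_e\in\Delta$;
- $\mathsf{how}_{g_0}\notin\Delta$.

Write $\Delta\approx_G\Delta'$ if they agree on all formulas $\mathcal K_{G'}\varphi$ and $\mathcal{K}h_{G'}\varphi$ in $\Phi$ with $G'\subseteq G$. A *refuter* of $\mathcal K_G\varphi$ for $\Delta$ is a type $\Delta'\approx_G\Delta$ with $\varphi\notin\Delta'$.

Viewing a type as a truth assignment, we can say that a guarded race is on or open in it.

**Definition 4.2 (Good sets).** A set $X$ of types is *$\mathsf R$-good* if there are functions $r_{e,g}:X\to\mathbb N$ such that:

- **(G1)** The members of $X$ are $\approx_\emptyset$-equivalent. For $\Delta\in X$, every $\mathcal K_G\varphi\in\Phi\setminus\Delta$ has a refuter in $X$.
- **(G2)** If $(S,g)$ is open in $\Delta\in X$ and $e\in S$, then $(S,g)$ is on in some $\Delta'\in X$ with $r_{e,g}(\Delta')<r_{e,g}(\Delta)$.

It is *$\mathsf C$-good* if the functions can be chosen so that also:

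- **(G3)** Each $r_{e,g}$ is a function $r_e$ independent of $g$. For each $e$ with $G_e\subseteq G$, the refuter $\Delta'$ in (G1) can be chosen with $r_e(\Delta')\le r_e(\Delta)$.

**Proposition 4.3.** *In either case, a consistent $\varphi_0$ belongs to a member of a good set.*

*Proof.* On maximal consistent sets, let $\Gamma R_G\Gamma'$ mean $\{\chi\mid\mathcal K_G\chi\in\Gamma\}\subseteq\Gamma'$. As usual, these are equivalence relations, $R_H\subseteq R_G$ for $G\subseteq H$, and $\mathcal K_G\chi\in\Gamma$ iff $\chi$ belongs to every set $R_G$-related to $\Gamma$.

Let $\mathcal C$ be the $R_\emptyset$-class of a set containing $\varphi_0$, and let $X=\{\Gamma\cap\Phi\mid\Gamma\in\mathcal C\}$. The members of $X$ are types. By Proposition 3.1, $R_G$-related sets have $\approx_G$-related types, which gives (G1).

Fix $e$, and in case $\mathsf R$ also fix $g$. Let $\mathcal D$ be the set of guarded races that contain $e$ and are on in some member of $\mathcal C$. In case $\mathsf R$, include only those with guard $g$. Let $\Box\chi$ stand for $\mathcal K_{G_e}\chi$ in case $\mathsf C$, and for $\chi$ in case $\mathsf R$.

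**Claim 4.3.1.** *For every non-empty $\mathcal D'\subseteq\mathcal D$ there is $\Gamma\in\mathcal C$ that contains $\mathsf{on}(D)$ for some $D\in\mathcal D'$, and $\Box\neg\mathsf{open}(D')$ for all $D'\in\mathcal D'$.*

*Proof of claim.* Take $\Gamma_0\in\mathcal C$ in which a member of $\mathcal D'$ is on. In case $\mathsf C$, the consequent of STALL for $\mathcal D'$ fails in $\Gamma_0$. So its antecedent fails too, which gives $\Gamma$.

In case $\mathsf R$, let $\theta=\bigvee\mathsf{on}(S)\land\neg\bigvee\mathsf{open}(S)$, where $(S,g)$ ranges over $\mathcal D'$. By RACE, $\mathcal{K}h_{G_g}\theta\in\Gamma_0$. If $\mathcal K_\emptyset(\theta\to\mathsf{how}_g)$ were in $\Gamma_0$, then AxGlobal and AxKhKh would put $\mathsf{how}_g$ in $\Gamma_0$, contrary to the choice of $\Gamma_0$. So some $\Gamma\in\mathcal C$ contains $\theta\land\neg\mathsf{how}_g$, as required. ■

Applying the claim repeatedly, list $\mathcal D$ as $D_1,\dots,D_m$, with sets $\Gamma_j$ containing $\mathsf{on}(D_j)$ and $\Box\neg\mathsf{open}(D_l)$ for all $l\ge j$. Let $\rho(\Gamma)$ be the largest $j$ with $\Box\neg\mathsf{open}(D_j)\notin\Gamma$, or $0$ if there is none. Then $\rho(\Gamma_j)<j$. Define
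$$r_{e,g}(\Delta)=\min\{\rho(\Gamma)\mid\Gamma\in\mathcal C,\ \Gamma\cap\Phi=\Delta\}.$$

If a guarded race $(S,g)$ containing $e$ is open in $\Delta$, then it is some $D_j$, and $r_{e,g}(\Delta)\ge j$. So $\Gamma_j\cap\Phi$ establishes (G2).

In case $\mathsf C$, $\rho$ does not depend on $g$ and is constant on $R_{G_e}$-classes. For (G3), take $\Gamma$ attaining the minimum, and take the refuter from the $R_G$-class of $\Gamma$. ∎

Now let $X$ be any non-empty good set, and let $N\ge1$ bound all its ranks. We build a model from $X$.

A *clock* is a function $c:E\to\{0,\dots,2|E|N\}$ whose values at distinct tasks differ by at least $N$. It is *$g$-safe* for $\Delta$ if $r_{e,g}(\Delta)\le c(e)$ for all $e$. We will use the following fact.

$(\ast)$ *Every partial clock extends to a clock whose new values are all at least $N$.*

Indeed, each existing value rules out at most two of the numbers $N,2N,\dots,2|E|N$. In particular there is a clock $c^+$ with all values at least $N$. It is $g$-safe for every $g$ and every type in $X$.

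**Proposition 4.4.** *Let $(S,g)$ be open in $\Delta\in X$, and let $c$ be $g$-safe for $\Delta$. Then there are $\Delta'\in X$ in which $(S,g)$ is on, and a clock $c'$ that is $g$-safe for $\Delta'$, with $c'(f)=c(f)-1$ for all $f\in S$.*

*Proof.* If $S=\emptyset$, keep $\Delta$ and $c$. Otherwise let $e\in S$ have the least clock value, and take $\Delta'$ from (G2) for $e$. Then $0\le r_{e,g}(\Delta')\le c(e)-1$. Every other $f\in S$ has $c(f)-1\ge c(e)-1+N\ge N$. Decrease the values on $S$ by one, and choose the remaining values by $(\ast)$. ∎

**Definition 4.5 (The model).** A *node* is a triple $x=(\Delta,c,n)$, where $\Delta\in X$, $c$ is a clock and $n\in\mathbb N$. If $n=0$, then $c$ must be $g_0$-safe for $\Delta$. In case $\mathsf C$ we allow only $n=0$.

Two nodes are $\approx_G$-related if their types are. In case $\mathsf C$ we also require their clocks to agree on all $e$ with $G_e\subseteq G$. Each $\approx_G$ has finitely many classes. Number them injectively in a finite cyclic group $\mathbb Z_q$, and let $\nu_G(x)$ be the number of the class of $x$. The model $\mathcal M$ is as follows.

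- A state is a pair $(x,u)$, where $x$ is a node and $u=(u_{G,i})_{i\in G\subseteq Ag}$ is a family in $\mathbb Z_q$ with $\sum_{i\in G}u_{G,i}=\nu_G(x)$ for every coalition $G$.
- $(x,u)\sim_i(x',u')$ iff $u_{G,i}=u'_{G,i}$ for all $G\ni i$.
- A variable holds at a state iff it belongs to its type.
- Every agent always has the actions $E\cup\{\mathsf{idle}\}$.
- For a state $s$ of type $\Delta$, let $S(s,\alpha)$ be the set of tasks $e$ such that $\mathsf{how}_e\in\Delta$, $\mathsf{done}_e\notin\Delta$, and $\alpha(i)=e$ for all $i\in G_e$. This is a race.
- For states $s,s'$ with nodes $(\Delta,c,n)$ and $(\Delta',c',n')$, put $s\xrightarrow{\alpha}s'$ iff, for every $e\in S(s,\alpha)$,
$$\mathsf{how}_e\in\Delta'\quad\text{and}\quad(n',c'(e))<(n,c(e))\text{ lexicographically}.$$

The shares $u$ make distributed knowledge a true intersection. They replace the usual unravelling of pseudo-models [Fagin et al., 1992]. In case $\mathsf R$, the counter $n$ is a finite delay that no agent can observe.

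Every node belongs to some state, and every profile has a successor. If $n=0$, apply Proposition 4.4 to $(S(s,\alpha),g_0)$. If $n>0$, move to $(\Delta,c^+,0)$. So $\mathcal M$ is a model, and in case $\mathsf C$ it is finite.

Let $\mathcal M^W$ be its unfolding from all states. A *point* is a state of $\mathcal M$ or of $\mathcal M^W$. The node and type of a history are those of its last state.

**Proposition 4.6.** *In both $\mathcal M$ and $\mathcal M^W$, and for all $H\subseteq Ag$:*

1. *$\sim_H$-related points have $\approx_H$-related nodes.*
2. *If $z$ has node $x$ and $x\approx_Hx'$, then some $z'\sim_Hz$ has node $x'$.*
3. *If $\mathcal K_H\varphi\in\Phi$ is not in the type of $z$, then $\varphi$ is not in the type of some $z'\sim_Hz$.*

*Proof.* (1) For $H\ne\emptyset$, the shares of the members of $H$ determine $\nu_H$. For $H=\emptyset$, use (G1).

(2) First let $z=(x,u)$. For $G\subseteq H$ we have $\nu_G(x)=\nu_G(x')$, so keep the shares for $G$. For $G\nsubseteq H$, correct the sum by changing the share of one agent in $G\setminus H$.

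Now let $z=s_0\alpha_1\cdots\alpha_ms_m$, and take a state $t\sim_Hs_m$ with node $x'$. If $m=0$ or $H=\emptyset$, take $z'=t$. Otherwise let $\beta$ agree with $\alpha_m$ on $H$ and be $\mathsf{idle}$ elsewhere. Each $e\in S(s_{m-1},\beta)$ belongs to $S(s_{m-1},\alpha_m)$ and has $G_e\subseteq H$. So $\mathsf{how}_e$ is in the type of $t$. Replace the final $\alpha_ms_m$ by $\beta t$.

In case $\mathsf C$ the result is a history, because $s_m$ and $t$ have the same clock values for these $e$. In case $\mathsf R$, also reset the counter of each $s_k$ with $k<m$ to $n'+m-k$, where $n'$ is the counter of $t$. Positive counters impose no condition on a node, and no agent sees the change. The counter now decreases at every step, so the result is a history. In both cases it is $\sim_H$-related to $z$.

(3) Let $z$ have node $(\Delta,c,n)$. By (2), it suffices to find an $\approx_H$-related node whose type is a refuter $\Delta'$. In case $\mathsf R$, take any refuter and the node $(\Delta',c^+,0)$.

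In case $\mathsf C$, at most one task $e$ has $c(e)<N$. If there is one and $G_e\subseteq H$, choose $\Delta'$ by (G3) for $e$. Otherwise choose it by (G1). Keep $c$ on the tasks $f$ with $G_f\subseteq H$, and extend by $(\ast)$. The resulting clock is safe for $\Delta'$. ∎

**Lemma 4.7 (Truth lemma).** *A formula of $\Phi$ is true at a point iff it belongs to its type. In case $\mathsf C$ this holds for $\vDash_{\mathsf C}$ on both $\mathcal M$ and $\mathcal M^W$. In case $\mathsf R$ it holds for $\vDash_{\mathsf R}$ on $\mathcal M^W$.*

*Proof.* By induction on formulas. The Boolean cases are immediate, and the case of $\mathcal K_H$ follows from parts (1) and (3) of Proposition 4.6. Let $z$ have type $\Delta$.

Suppose $\mathsf{how}_e\in\Delta$. Let all members of $G_e$ play $e$ wherever the type contains $\mathsf{how}_e$ but not $\mathsf{done}_e$, and stop elsewhere. This is a $G_e$-strategy, and its paths from $[z]_{G_e}$ keep $\mathsf{how}_e$ in the type.

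In case $\mathsf R$, the pair $(n,c(e))$ decreases along runs. In case $\mathsf C$, the value $c(e)$ decreases at transitions and is invariant under $\sim_{G_e}$, so it decreases along executions. Hence complete paths are finite and end in a type containing $\mathsf{done}_e$, and therefore $\varphi_e$. By induction, $z\vDash\mathsf{how}_e$.

Suppose $\mathsf{how}_g\notin\Delta$, but some $G_g$-strategy $\sigma$ witnesses $\varphi_g$ at $z$. Choose $z_0\sim_{G_g}z$ of type $\Delta$ whose clock is $g$-safe. In case $\mathsf C$, take $z$ itself, since safety does not depend on $g$. In case $\mathsf R$, use Proposition 4.6(2) with the node $(\Delta,c^+,1)$.

We build a complete run from $z_0$ on which the counter is constant, the clock is $g$-safe, and the type omits $\mathsf{how}_g$. Where $\sigma$ is defined, extend its action by $\mathsf{idle}$ outside $G_g$. The resulting race $S$ has $G_S\subseteq G_g$, and $(S,g)$ is open. Proposition 4.4 supplies the next type and clock. With the unchanged counter they form a node, and the transition is allowed.

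Since $\sigma$ is a witness, this run ends. Its last type omits $\mathsf{how}_g$, and hence $\mathsf{done}_g$. By Proposition 4.6(3) and induction, $\mathcal K_{G_g}\varphi_g$ is false there. This contradicts Proposition 2.6. ∎

**Theorem 4.8 (Completeness).**

*(a) A formula is provable in $\mathbb{SKH}_{\mathsf R}$ iff it is valid in the run semantics.*

*(b) The following are equivalent:*

1. *$\varphi$ is provable in $\mathbb{SKH}_{\mathsf C}$;*
2. *$\varphi$ is $\vDash_{\mathsf C}$-valid on all models;*
3. *$\varphi$ is $\vDash_{\mathsf C}$-valid on all finite models;*
4. *$\varphi$ is $\vDash_{\mathsf C}$-valid on all unfoldings;*
5. *$\varphi$ is $\vDash_{\mathsf R}$-valid on all unfoldings of finite models.*

*Proof.* Provability implies each validity statement, by Theorem 3.5 and Proposition 2.7. If $\varphi$ is unprovable, Proposition 4.3 puts $\neg\varphi$ in a member $\Delta$ of a good set. By Lemma 4.7, $\varphi$ fails at any point with node $(\Delta,c^+,0)$. In case $\mathsf C$ the model $\mathcal M$ is finite, so Proposition 2.7 also refutes (5). ∎

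With Proposition 3.6, this shows that for two or more agents some formulas are satisfiable in the run semantics only in unfoldings of infinite models. The logic is decidable all the same.

**Theorem 4.9.** *Validity in each semantics is in EXPTIME. With at least two agents, it is EXPTIME-complete.*

*Proof.* By soundness, Proposition 4.3 and Lemma 4.7, $\varphi_0$ is satisfiable iff it belongs to a member of a good set. We look for one by type elimination [Pratt, 1979], starting from each $\approx_\emptyset$-class $X$ of types in turn.

For each $e$, and in case $\mathsf R$ each $g$, compute an increasing sequence of subsets of $X$, starting with $Z_0=\emptyset$. Let $Y_j$ consist of the $\Delta\in X$ such that every guarded race that contains $e$ and is open in $\Delta$ is on in some member of $Z_j$.

- In case $\mathsf R$, consider only guarded races with guard $g$, and let $Z_{j+1}=Y_j$.
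- In case $\mathsf C$, let $Z_{j+1}$ be the largest subset of $Y_j$ containing, for each of its members $\Delta$, a refuter of every $\mathcal K_G\varphi\in\Phi\setminus\Delta$ with $G\supseteq G_e$.

Delete from $X$ the types outside $\bigcup_jZ_j$ and the types violating (G1). Repeat until nothing changes.

The final set is good, with the least $j$ such that $\Delta\in Z_j$ as the rank of $\Delta$. Conversely, let $X'\subseteq X$ be good. By induction on $j$, its members of rank below $j$ lie in $Z_j$, so none of its members is ever deleted. There are $2^{O(|\varphi_0|)}$ types and guarded races, and the procedure is polynomial in their number.

For the lower bound, satisfiability for two S5 modalities with the universal modality is EXPTIME-hard [Gabbay et al., 2003; cf. Halpern and Moses, 1992]. Any epistemic model becomes one of ours by adding a single looping action. Unfolding it from all states preserves the truth of $\mathcal{K}h$-free formulas. ∎

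## 5 Failure of Finite Axiomatizability and Compactness

In this section $1$ and $2$ are distinct agents. A *$k$-variable calculus* is a set of rules $\pi_1,\dots,\pi_r/\chi$ with $r\ge0$, each containing at most $k$ variables. Derivations may use any substitution instance of a rule. Every finite set of such axioms and rules is a $k$-variable calculus for some $k$.

**Theorem 5.1.** *For no $k$ does a $k$-variable calculus derive exactly the validities of the class semantics, or exactly those of the run semantics.*

*Proof.* We follow a method from algebraic logic [Jónsson, 1991]: we give a structure that refutes RACE, but that $k$ variables cannot distinguish from a model.

Let $m=2^k+1$, $P=\{1,\dots,m\}$ and $B=P\cup\{0\}$. Interpret formulas as subsets of $B$. Read $\mathcal K_\emptyset$ as the universal modality, every other $\mathcal K_G$ as the identity, and $\mathcal{K}h_G$ by this table.

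| $G\cap\{1,2\}$ | Value of $\mathcal{K}h_G$ on $Y\subseteq B$ |
|---|---|
| $\emptyset$ | $Y$ |
| $\{1\}$ | $B$ if $0\in Y$, otherwise $Y$ |
| $\{2\}$ | $Y\cup P$ if $P\setminus Y$ is a singleton, otherwise $Y$ |
| $\{1,2\}$ | $B$ if $Y\neq\emptyset$, otherwise $\emptyset$ |

For $l\in P$, let $S_l=\{(\{1\},p),(\{2\},q_l)\}$. Interpret $p$ as $\{0\}$ and $q_l$ as $P\setminus\{l\}$. Then $\mathsf{on}(S_l)$ denotes $P$ and $\mathsf{open}(S_l)$ denotes $\{l\}$. In the corresponding instance of RACE, the antecedent denotes $P$ and the consequent denotes $\emptyset$. So RACE fails in $B$.

**Claim 5.1.1.** *Every $\vDash_{\mathsf C}$-valid formula with at most $k$ variables denotes $B$ under every valuation.*

*Proof of claim.* Given a valuation, two distinct points $i,j\in P$ agree on these variables. The operations commute with swapping $i$ and $j$. So every formula in these variables denotes a set containing both or neither, which we call *invariant*.

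Define a model on $B$, with the same valuation and with every $\sim$ relation of an agent the identity. Agent 1 has actions $B\cup\{\mathsf{idle},\mathsf{go}\}$, agent 2 has $B\cup\{\mathsf{idle},\mathsf{push}\}$, and the others have one action. The successors of $s$ are given by the first clause that applies:

1. If agents 1 and 2 choose the same $w\in B$, the successor is $w$.
2. If agent 2 pushes and $s\in P\setminus\{i,j\}$, the successor is $i$ if agent 1 plays $\mathsf{go}$, and any point of $P\setminus\{s\}$ otherwise.
3. If agent 1 plays $\mathsf{go}$, the successor is $0$.
4. Otherwise every point is a successor.

It suffices to show that $\mathcal{K}h_G$ in this model agrees with the table on invariant $Y$. From $s\in Y$ the empty strategy works, so let $s\notin Y$.

- If $1,2\notin G$, both may idle and the play may stay at $s$.
- If only $1$ is in $G$, playing $\mathsf{go}$ reaches $0$ within two steps. If $0\notin Y$, agent 2 may idle, and the play may move to $0$ and stay there.
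- If only $2$ is in $G$ and $P\setminus Y=\{s\}$, then $s\notin\{i,j\}$ by invariance, so pushing reaches $Y$. In the other subcases let agent 1 idle. Then the play may stay at $0$ if $s=0$, and inside $P\setminus Y$ if $s\in P$.
- If $1,2\in G$, they can name any point of $Y$. ■

Let $L$ be either set of validities. By Theorem 4.8, every formula of $L$ is $\vDash_{\mathsf C}$-valid. Suppose a $k$-variable calculus derives exactly $L$. Consider a rule that is used in some derivation, with conclusion $\chi$ and conjunction of premises $\pi$. Then $\vartheta_0(\pi)\in L$ for some substitution $\vartheta_0$. As in the construction of projective unifiers [Ghilardi, 2000], put
$$\vartheta(p)=(\mathcal K_\emptyset\pi\land p)\lor(\neg\mathcal K_\emptyset\pi\land\vartheta_0(p)).$$
In a model where $\pi$ holds everywhere, $\vartheta$ acts as the identity. In any other model it acts as $\vartheta_0$. So $\vartheta(\pi)\in L$, and the rule gives $\vartheta(\chi)\in L$. It follows that $\mathcal K_\emptyset\pi\to\chi$ is in $L$.

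By the claim, this implication is valid in $B$, and so are its substitution instances. Thus every step of a derivation preserves validity in $B$. But $L$ contains an instance of RACE that fails in $B$. ∎

**Theorem 5.2.** *Neither semantics is compact. Hence neither has a sound and strongly complete finitary proof system.*

*Proof.* Let $e=(\{1\},p)$, $f_n=(\{2\},q_n)$ and $S_n=\{e,f_n\}$. Consider $\mathsf{on}(S_0)$ together with the formulas
$$\mathcal K_\emptyset\big(\mathsf{on}(S_n)\to\mathsf{open}(S_n)\lor\mathsf{open}(S_{n+1})\big)\qquad(n\in\mathbb N).$$
Suppose they all hold. Wherever some $S_n$ is on, some $S_l$ is open. A step in which the two agents follow $\sigma_e$ and $\sigma_{f_l}$ leads to a state where $S_l$ is on. Repeating this gives an infinite run of $\sigma_e$, contrary to Proposition 3.2.

Now keep only the formulas with $n\le m$. Take the chain $0\to1\to\cdots\to m+2$, with a loop at the end, one action per agent, and perfect information. Let $q_n$ hold only at $n$, for $n\le m+1$, and let $p$ hold only at $m+2$. The formulas hold at $0$, both in this model and in its unfolding from $\{0\}$. ∎

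## 6 Conclusion

We have axiomatized multi-step knowing how for concurrent, knowledge-sharing coalitions, under two readings of termination. Perfect recall does not change the logic of the class semantics. Concurrency changes it substantially: with two agents, the language distinguishes the two readings, and both finite axiomatizability and compactness are lost. Validity nevertheless remains in exponential time.

The results have three limits. Soundness uses the assumption that a coalition pools its knowledge throughout its plan, so we make no claim about members who must act without communicating. The completeness proof uses non-deterministic outcomes, and we have not axiomatized deterministic games. Finally, Theorem 5.1 does not cover rules with side conditions, such as rules introducing a fresh variable.
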